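# THE WORST-CASE UNIFORM RATE OF MULTIVARIATE DELTA SEQUENCE DENSITY ESTIMATORS UNDER $L_1$ AND MIXED DERIVATIVE BOUNDS

Claude

*Autonomous unpublished manuscript*

Let $\hat f$ be a delta sequence estimator of a bounded density $f$ on the unit cube of $R^d$, $d\ge2$, with $n^\alpha\le m^d\le n^{1-\alpha}$ for some $\alpha>0$. Suppose that, uniformly in location, the kernels are bounded in $L_1$ and their mixed derivatives have $L_1$ norm $O(m^d)$. We show that $\|\hat f-E\hat f\|_\infty=O((m^d/n)^{1/2}(\log n)^{(2d-1)/4})$ almost surely. We construct a delta sequence that attains this order whenever $f$ is also bounded away from zero on some cube. For nonnegative kernels the exponent is $(d-1)/2$, up to a factor $(\log\log n)^d$.

*Key words and phrases:* Density estimation, delta sequences, uniform convergence, Hardy–Krause variation, Brownian sheet.

## 1. Introduction

Let $X_1,X_2,\ldots$ be independent with density $f$, and let

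$$\hat f(x)=n^{-1}\sum_{j=1}^n\delta_m(x,X_j),\qquad m=m(n).$$

Here $\{\delta_m\}$ is a delta sequence: each $\delta_m$ is bounded, and $\int\delta_m(x,t)\phi(t)\,dt\to\phi(x)$ for all $x$ and all $\phi\in C_0^\infty$. Susarla and Walter (1981, Theorem 4.4) combined the integration by parts of Nadaraya (1965) with a theorem of Kiefer (1961). They showed that the condition

$$\left\|\frac{\partial^d}{\partial t_1\cdots\partial t_d}\delta_m(x,t)\right\|_1=O(m^d)\tag{1.1}$$

implies $\hat f-E\hat f=O(m^d(\log\log n/n)^{1/2})$ a.s. Their bound is uniform in $x$ when (1.1) is, and it requires no regularity of the kernel as a function of $x$. The much smaller order $(m^d\log n/n)^{1/2}$ was later obtained by Stute (1984), Giné and Guillou (2002), and Einmahl and Mason (2005). Those results concern translates and dilates of one sufficiently regular kernel, whereas a family satisfying (1.1) can have exponentially large covering numbers.

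We determine how far the bound of Susarla and Walter can be improved when the kernels are also bounded in $L_1$, a condition mentioned in their Remark 2.1. Without this condition their bound cannot be improved in the uniform norm (Remark 4.1). Let $d\ge2$, let $f$ be a bounded density on the unit cube, and let $n^\alpha\le m^d\le n^{1-\alpha}$. Then the worst possible order of $\|\hat f-E\hat f\|_\infty$ is exactly

$$(m^d/n)^{1/2}(\log n)^{(2d-1)/4}.$$

For nonnegative kernels it is $(m^d/n)^{1/2}(\log n)^{(d-1)/2}$, apart from a factor $(\log\log n)^d$ which we have not removed from the upper bound. Thus the classical kernel rate can fail from dimension two on, and for nonnegative kernels from dimension three on.

The main step is Lemma 3.2, which replaces the low frequencies of white noise by a bounded function without the usual logarithmic loss. The lower bounds are related to the recently solved small ball problem for the Brownian sheet (Remark 5.1). Sections 2 and 3 treat the two kinds of kernels in white noise, Section 4 derives the rates for $\hat f$, and Section 5 gives the examples.

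In what follows, $d\ge2$ and $U=[0,1)^d$. Inequalities between vectors are coordinatewise. Norms and inner products of functions refer to Lebesgue measure on $U$ unless another domain is indicated. $W$ is Gaussian white noise, so that $EW(\phi)W(\psi)=\langle\phi,\psi\rangle$. The positive constants $c,C$ depend only on $d$, except that in statements about $\hat f$ they may also depend on $f$, $\alpha$ and the delta sequence.

## 2. Nonnegative kernels

We begin with the classes to which the normalized kernels belong.

DEFINITION 2.1. Let $\chi_y$ be the indicator of $\{t\in U:t\ge y\}$. If $K=\int\chi_y\,d\nu(y)$ for a signed measure $\nu$ on $U$, put $V(K)=|\nu|(U)$. Let

$$\mathcal K(\varepsilon)=\{K:V(K)\le1,\ \|K\|_1\le\varepsilon\},\qquad \omega(\varepsilon)=E\sup_{K\in\mathcal K(\varepsilon)}|W(K)|.$$

Define $\mathcal K_+(\varepsilon)$ and $\omega_+(\varepsilon)$ by adding the requirement $K\ge0$.

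NOTE 2.1. If $K$ is the restriction to $U$ of the distribution function of a signed measure on $R^d$, then $V(K)$ is at most the total variation of that measure. Moving the mass of $\nu$ in each small dyadic cube to the lower corner of the cube shows that $K$ is a bounded pointwise limit of dyadic step functions. After multiplication by factors tending to one, these lie in the same class. All suprema may therefore be taken over countably many step functions.

For a vector $r$ of nonnegative integers, call $|r|=\sum r_i$ its *level*. Let $A_r$ average over the dyadic boxes with sides $2^{-r_i}$. Let $\Delta_r$ be the tensor product of the one-dimensional differences $A_{r_i}-A_{r_i-1}$, where $A_{-1}=0$. The $\Delta_r$ are mutually orthogonal projections. The range of $\Delta_r$ is spanned by the Haar functions $h$ *of index* $r$. Each equals $\pm1$ on a box $Q_h$ with sides $\min(1,2^{1-r_i})$ and vanishes elsewhere, and for fixed $r$ these boxes tile $U$. Put

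$$K_{(q)}=\sum_{|r|=q}\Delta_rK,\qquad \Pi_M=\sum_{|r|\le M}\Delta_r .$$

The rank of $\Pi_M$ is $D\asymp2^MM^{d-1}$, and its kernel $k$ satisfies $k(x,x)=D$. Functions in its range are constant on the $2^{dM}$ dyadic cubes of side $2^{-M}$. Finally,

$$|\langle\chi_y,h\rangle|\le|Q_h|\,1\{y\in Q_h\},\qquad \|\Delta_rK\|_1\le2^d\min\{\|K\|_1,\,2^{-|r|}V(K)\}.\tag{2.1}$$

LEMMA 2.1. *Let $Z$ be a random linear functional on the dyadic step functions, with $Ee^{Z(\phi)}\le e^{\|\phi\|_2^2/2}$ for all $\phi$. Then for $q,M\ge1$,*

$$E\sup_{V(K)\le1}|Z(K_{(q)})|\le C2^{-q/2}q^{d/2},\qquad E\sup_{V(K)\le1}|Z(K-\Pi_MK)|\le C2^{-M/2}M^{d/2}.$$

PROOF. It suffices to consider $K=\chi_y$. The map $y\mapsto(\chi_y)_{(q)}$ is affine in each coordinate on each dyadic cube of side $2^{-q}$. So the first supremum is a maximum over $(2^q+1)^d$ grid points. By (2.1), $\|(\chi_y)_{(q)}\|_2^2\le C2^{-q}q^{d-1}$. The maximal inequality for subgaussian variables gives the first bound, and summation over $q>M$ gives the second. ∎

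The same maximal inequality gives

$$E\sup_{\|K\|_1\le\varepsilon}|W(\Pi_MK)|\le\varepsilon E\max_x|W(k(x,\cdot))|\le C\varepsilon2^{M/2}M^{d/2}.\tag{2.2}$$

Hence $\omega(\varepsilon)\le C\varepsilon^{1/2}(\log1/\varepsilon)^{d/2}$ for small $\varepsilon$. This exponent is too large for both classes.

PROPOSITION 2.1. *For $\varepsilon\le1/9$,*

$$\omega_+(\varepsilon)\le C\varepsilon^{1/2}(\log1/\varepsilon)^{(d-1)/2}(\log\log1/\varepsilon)^d .$$

PROOF. We may take $\varepsilon=2^{-N}$ with $N$ a large integer. By (2.2) and Lemma 2.1, the levels $M$ with $|M-N|>\log_2N$ together contribute at most $C\varepsilon^{1/2}N^{(d-1)/2}$. Fix one of the remaining levels $M$. Then

$$W(K_{(M)})=2^{M/2}\sum_hg_h\langle K,h\rangle,$$

where $h$ runs over level $M$ and the $g_h$ are independent centered normal variables with variances at most 1. For a small constant $\kappa\in(0,1)$, set

$$a=\kappa2^{(M-N)/2}N^{(1-d)/2}\le\kappa N^{1-d/2},\qquad \zeta_h=ag_h1\{a|g_h|\le\kappa\}.$$

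We have $|g_h-\zeta_h/a|\le ag_h^2/\kappa$. Since $Ee^{g_h^2/4}\le\sqrt2$, we also have $E\max_y\sum_{Q_h\ni y}g_h^2\le CN^{d-1}$. By (2.1), replacing $g_h$ by $\zeta_h/a$ therefore changes the expected supremum by at most

$$C2^{-M/2}(a/\kappa)N^{d-1}=C\varepsilon^{1/2}N^{(d-1)/2}.$$

Let $L=\lceil16d\log_2N\rceil$. Split the indices of level $M$ into their at most $L^{d-1}$ coordinatewise residue classes modulo $L$. For one class $\Gamma$, put

$$Y_r=\sum_{h\text{ of index }r}\zeta_hh,\qquad Y=\sum_{r\in\Gamma}Y_r,\qquad \mu=\prod_{r\in\Gamma}(1+Y_r),\qquad G=\mu-1-Y.\tag{2.3}$$

There are $O((\log N)^d)$ choices of level and class, and $2^{M/2}/a=\kappa^{-1}\varepsilon^{-1/2}N^{(d-1)/2}$. It is therefore enough to prove

$$E\sup_{K\in\mathcal K_+(\varepsilon)}|\langle Y,K\rangle|\le C\varepsilon.\tag{2.4}$$

Fix an index $s$ with all $s_i\le M$; for the other indices $\Delta_sG=0$. Order $\Gamma$ by increasing $p=p(r)=\sum|r_i-s_i|$, and let $\mu_r$ be the product of the factors of $\mu$ that precede $r$. Then

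$$G=\sum_{r\in\Gamma}(\mu_r-1)Y_r .$$

The first term is zero. All the others have $p\ge L$, because distinct members of $\Gamma$ are at $\ell_1$ distance at least $2L$.

Such an $r$ has at most $C\min(p,N)^{d-1}$ predecessors $r'$, and $0\le\mu_r\le\exp(\sum_{r'}Y_{r'})$. If $d=2$, the exponent is at most $C\kappa p$. If $d\ge3$, its value at a point is subgaussian with variance parameter at most $Ca^2\min(p,N)^{d-1}\le C\kappa^2p^2/N$. There are $e^{O(N)}$ choices of $r$, $s$ and a cube of side $2^{-M}$. So if $\kappa$ is small, then with probability at least $1-2^{-N}$,

$$\|\mu_r-1\|_\infty\le2^{p/16}\quad\text{for all }r,s.$$

Let $h$ have index $s$, and put $e=\sum(r_i-s_i)_+=(p+M-|s|)/2$. Given the predecessors of $r$, the variable $\langle(\mu_r-1)Y_r,h\rangle$ is a linear combination of the independent symmetric variables $\zeta_{h'}\in[-1,1]$ of index $r$. The squares of its coefficients sum to at most

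$$\|\mu_r-1\|_\infty^2\sum_{h'}|Q_{h'}\cap Q_h|^2\le\|\mu_r-1\|_\infty^2\,2^{d-e}|Q_h|^2 .$$

Apply Hoeffding's inequality to each pair $r,h$. With probability at least $1-2^{1-N}$ we obtain, for all $s$,

$$\|\Delta_sG\|_\infty\le CN^{1/2}2^{(|s|-M)/4}\sum_{p\ge L}p^{d-1}2^{-3p/16}\le CN^{1/2-2d}\,2^{(|s|-M)/4}.$$

By (2.1), $2^{(|s|-M)/4}\|\Delta_sK\|_1\le CN^{1/4}\varepsilon$. Summing over the $(M+1)^d$ indices $s$ gives $|\langle G,K\rangle|\le C\varepsilon$. Since $\mu$ and $K$ are nonnegative,

$$-\langle Y,K\rangle\le\langle1,K\rangle+\langle G,K\rangle\le C\varepsilon .$$

The same argument applies to $-Y$. On the exceptional events, $|\langle Y,K\rangle|\le CN^{d-1}\varepsilon$. This proves (2.4). ∎

REMARK 2.1. Riesz products of Haar functions, as in (2.3), were used by Halász (1981) and Temlyakov (1995) for $d=2$. For higher dimensions see Bilyk, Lacey and Vagharshakyan (2008).

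## 3. Kernels of both signs

Without positivity, we improve (2.2) by constructing a bounded function whose projection under $\Pi_M$ equals that of $W$. Let $M$ be large.

Let $\ell_i(x,y)$ be the number of initial binary digits shared by $x_i$ and $y_i$, and put

$$\ell=\sum_i\ell_i,\qquad j(x,y)=(\ell(x,y)-M+d+1)_+ .$$

For fixed $x$ and uniform $y$, the $\ell_i$ are independent geometric variables with $P(\ell_i\ge q)=2^{-q}$. We write $\Lambda$ for a sum of $d$ such variables. Let $w(x,y)$ count the dyadic boxes with volume in $[2^{-M},2^{d-M}]$ that contain both $x$ and $y$. Counting their possible shapes gives

$$w\le C\min(j,M)^{d-1}.\tag{3.1}$$

The formal identity $\sum_Mz^M\Pi_M=(1-z)^{d-1}\sum_rz^{|r|}A_r$ yields Smolyak's formula

$$\Pi_M=\sum_{i=0}^{d-1}(-1)^i\binom{d-1}{i}\sum_{|r|=M-i}A_r .$$

Consequently $|k|\le C2^Mw$.

LEMMA 3.1. *For every $x\in U$ and every $\phi$ in the range of $\Pi_M$,*

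(i) $\int|k(x,y)|\,\phi(y)^2\,dy\le C2^M\|\phi\|_2^2$,

(ii) $\iint|k(x,y)k(x,z)|\,k(y,z)^2\,dy\,dz\le C4^MM^{d-1}$.

PROOF. We first show that

$$\int j(x,z)^{2d-2}w(z,y)\,dz\le C2^{-M}(1+j(x,y))^{d-1}.\tag{3.2}$$

Let $Q$ be the dyadic box with sides $2^{-r_i}$ containing $y$, where $M-d\le|r|\le M$, and put $e=\sum(r_i-\ell_i(x,y))_+$. Let $z$ be uniform on $Q$. If $\ell_i(x,y)<r_i$, then $\ell_i(x,z)=\ell_i(x,y)$. Otherwise $\ell_i(x,z)-r_i$ is geometric. Thus $j(x,z)$ is stochastically at most $(\Lambda+d+1-e)_+$. Since $E2^{\Lambda/2}<\infty$,

$$\int_Qj(x,z)^{2d-2}\,dz\le C2^{-M}2^{-e/2}.$$

A shape with a given $e$ satisfies $r_i\le\ell_i(x,y)+e$ for all $i$. There are at most $C(j(x,y)+de)^{d-1}$ such shapes. Summation over $e$ proves (3.2).

For (i), put $J(y)=j(x,y)^{d-1}$. On the set $\{J>0\}$, (3.2) gives

$$\int J(y)^{1/2}|k(y,z)|J(z)^{1/2}\cdot J(z)^{3/2}\,dz\le CJ(y)^{3/2}.$$

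By Schur's test, $J^{1/2}\Pi_MJ^{1/2}$ has norm at most $C$ on $L_2$. Hence $\int J\phi^2\le C\|\phi\|_2^2$, and (i) follows from (3.1).

For (ii), use $k(y,z)^2\le C4^Mj(y,z)^{2d-2}$, and integrate in $z$ by (3.2) with $x$ and $y$ interchanged. The double integral is then at most $C8^M\int j(x,y)^{2d-2}dy$. Since $P(\Lambda=q)=\binom{q+d-1}{d-1}2^{-q-d}$, the last integral is at most $C2^{-M}M^{d-1}$. ∎

We use two standard facts about a locally Lipschitz function $F$ of a standard normal vector (Pisier (1986), Ledoux (2001)). First,

$$(E|F-EF|^p)^{1/p}\le Cp^{1/2}(E|\nabla F|^p)^{1/p},\qquad p\ge2.\tag{3.3}$$

Second, $Ee^{F-EF}\le e^{b^2/2}$ if $|\nabla F|\le b$.

LEMMA 3.2. *There is a random step function $u$ such that $\langle u,\phi\rangle=W(\phi)$ for all $\phi$ in the range of $\Pi_M$, and*

$$E\|u\|_\infty\le C2^{M/2}M^{(d-1)/2},\qquad E\sup_{V(K)\le1}|W(K)-\langle u,K\rangle|\le C2^{-M/2}M^{d/2}.$$

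PROOF. The function $g(y)=W(k(y,\cdot))$ is a standard normal vector in the range of $\Pi_M$. The field $\xi=D^{-1/2}g$ has unit variances and correlations $k(y,z)/D$. Define

$$\tau(v)=e^{1/2}\sin v,\qquad\psi(v)=v-\tau(v),\qquad u=D^{1/2}\{\tau(\xi)+\Pi_M\psi(\xi)\}.$$

Then $\Pi_Mu=g$, which is the first assertion.

Fix $x$, and regard $F_x=\int k(x,y)\psi(\xi(y))\,dy$ as a function of $g$. It is odd, so $EF_x=0$. Its gradient is

$$\nabla F_x=D^{-1/2}\int k(x,y)\psi'(\xi(y))\,k(y,\cdot)\,dy.$$

For standard normal variables $v,v'$ with correlation $\varrho$, direct calculation gives $E\psi'(v)\psi'(v')=\cosh\varrho-1\in[0,\varrho^2]$. Since $|k|\le D$, Lemma 3.1(ii) yields

$$E|\nabla F_x|^2\le D^{-2}\iint|k(x,y)k(x,z)|\,k(y,z)^2\,dy\,dz\le CM^{1-d}.$$

By Lemma 3.1(i), the second derivative of $F_x$ in a unit direction $\phi$ has absolute value at most

$$e^{1/2}D^{-1}\int|k(x,y)|\,\phi(y)^2\,dy\le CM^{1-d}.$$

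So $|\nabla F_x|$ has Lipschitz constant at most $CM^{1-d}$. Apply (3.3) first to $F_x$ and then to $|\nabla F_x|$:

$$(E|F_x|^p)^{1/p}\le Cp^{1/2}M^{(1-d)/2}+CpM^{1-d}.$$

For $p=M$ the right side is bounded, because $d\ge2$. There are at most $2^{dM}$ different variables $F_x$, so $E\max_x|F_x|\le(2^{dM})^{1/M}C=2^dC$. As $\tau$ is bounded, $E\|u\|_\infty\le CD^{1/2}$.

Finally, put $Z(\phi)=D^{1/2}\langle\tau(\xi),\phi\rangle$. This has mean zero, and its gradient in $g$ is $\Pi_M(\tau'(\xi)\phi)$, whose norm is at most $e^{1/2}\|\phi\|_2$. Hence Lemma 2.1 applies to $e^{-1/2}Z$ as well as to $W$. The last assertion now follows from

$$W(K)-\langle u,K\rangle=(W-Z)(K-\Pi_MK).\qquad∎$$

PROPOSITION 3.1. *For $\varepsilon\le1/9$, $\ \omega(\varepsilon)\le C\varepsilon^{1/2}(\log1/\varepsilon)^{(2d-1)/4}$.*

PROOF. We may take $\varepsilon$ small. By Lemma 3.2,

$$\omega(\varepsilon)\le C\varepsilon2^{M/2}M^{(d-1)/2}+C2^{-M/2}M^{d/2}.$$

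Choose $2^M\asymp\varepsilon^{-1}(\log1/\varepsilon)^{1/2}$. ∎

REMARK 3.1. For the smaller class defined by $V(K)\le1$ and $\|K\|_2\le\varepsilon$, the same bound follows from Dudley's integral and the entropy estimate of Blei, Gao and Li (2007). Bounds of this kind underlie the regression rates of Fang, Guntuboyina and Sen (2021). But $\mathcal K(\varepsilon)$ has $L_2$ radius of order $\varepsilon^{1/2}$, and for it that argument gives only $\varepsilon^{1/4}$ times a logarithmic factor. The corresponding rate for $\hat f$ would be $m^{3d/4}n^{-1/2}$, apart from logarithms.

Truncating a function and then restoring its projection is a familiar device; see Lyubarskii and Vershynin (2010). The iterated use of (3.3) follows Adamczak and Wolff (2015).

## 4. Almost sure rates for the density estimator

From now on we assume that

$$f\text{ is bounded and vanishes off }U,\qquad n^\alpha\le m^d\le n^{1-\alpha}\text{ for some }\alpha>0\text{ and all large }n.\tag{4.1}$$

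We also keep track of the width of the kernels, in order to locate the point at which the classical rate breaks down.

DEFINITION 4.1. Let $3\le R_m\le m$. A delta sequence is *admissible with spread $R_m$* if there is a constant $C_0$ such that, for all large $m$ and all $x\in U$,

(i) $\delta_m(x,\cdot)$ is the distribution function of a signed measure on $R^d$ with total variation at most $C_0m^d$,

(ii) $\int_{R^d}|\delta_m(x,t)|\,dt\le C_0$,

(iii) $\delta_m(x,t)=0$ if $t\in U$ and $\max_i|t_i-x_i|>R_m/m$.

For smooth kernels of compact support, (i) is the uniform version of (1.1). Condition (iii) is void when $R_m=m$, which is the case described in the introduction.

THEOREM 4.1. *If (4.1) holds and $\{\delta_m\}$ is admissible with spread $R_m$, then a.s.*

$$\|\hat f-E\hat f\|_\infty=O\Big((m^d/n)^{1/2}\big\{(\log n)^{1/2}+(\log R_m)^{(2d-1)/4}\big\}\Big).$$

THEOREM 4.2. *If in addition $\delta_m\ge0$, then a.s.*

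$$\|\hat f-E\hat f\|_\infty=O\Big((m^d/n)^{1/2}\big\{(\log n)^{1/2}+(\log R_m)^{(d-1)/2}(\log\log R_m)^d\big\}\Big).$$

For an i.i.d. sample $X_1',\ldots,X_n'$, write $S(K)=\sum_j\{K(X_j')-EK(X_j')\}$. We need two known inequalities.

The first is Talagrand's inequality, in the form given by Massart (2000). Let $T=\sup|S(K)|$ over a countable class with $|K|\le b$ and $nEK^2(X_1')\le v$. Then

$$P\{|T-ET|>\tfrac12ET+C(vy)^{1/2}+Cby\}\le2e^{-y},\qquad y>0.\tag{4.2}$$

The second is the matrix Chernoff bound (Tropp (2015), Theorem 5.1.1). If $B$ is a sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $b$, then $E\|B\|\le2\|EB\|+b\log D$.

LEMMA 4.1. *Suppose that $X_1'$ has density at most $\lambda/n$ on $U$, where $\lambda$ is large. Extend functions by zero off $U$. Then*

$$E\sup_{K\in\mathcal K(\varepsilon)}|S(K)|\le C\lambda^{1/2}\omega(\varepsilon)+C(\log\lambda)^{2d},$$

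*and the same holds for $\mathcal K_+$ and $\omega_+$.*

PROOF. Let $M$ be the largest integer with $2^MM^d\le\lambda$. Let $B$ be the matrix of the quadratic form $\sum_j\phi(X_j')^2$ on the range of $\Pi_M$. Its summands have norm at most $D$, and $\|EB\|\le\lambda$. So $E\|B\|\le C\lambda$.

Symmetrize with normal multipliers, and apply the Sudakov–Fernique inequality conditionally on the sample. This gives

$$E\sup|S(\Pi_MK)|\le C\,E\|B\|^{1/2}\,E\sup|W(\Pi_MK)|\le C\lambda^{1/2}\omega(\varepsilon),$$

where the last step uses Jensen's inequality.

For $K-\Pi_MK$ it suffices to consider $K=\chi_y$. Put $q=\lceil\log_2\lambda\rceil$ and write

$$\chi_y-\Pi_M\chi_y=(\chi_y-A_{(q,\ldots,q)}\chi_y)+\sum_{|r|>M,\ \max r_i\le q}\Delta_r\chi_y .$$

Each term is bounded by 1. The first is supported on $d$ dyadic slabs of width $2^{-q}$, and each of the others on one box of volume at most $2^{d-M}$.

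All these sets belong to a fixed family of at most $2^{d(q+1)}$ boxes, each with expected sample count at most $Cq^d$. By the binomial Chernoff bound, the expected largest count is also at most $Cq^d$. There are $O(q^d)$ terms, so their total contribution is at most $Cq^{2d}$. ∎

PROOF OF THEOREMS 4.1 AND 4.2. Divide $U$ into $m^d$ cubes of side $1/m$. For $x$ in one of them, all the functions $\delta_m(x,\cdot)1_U$ vanish off a common cube $Q\subset U$ of side $\eta=\min(1,3R_m/m)$.

Map $Q$ onto $U$ by a translation and dilation, and transform the sample accordingly. The functions $\delta_m(x,\cdot)/(C_0m^d)$ then lie in $\mathcal K(\varepsilon)$, or in $\mathcal K_+(\varepsilon)$, with $\varepsilon=(m\eta)^{-d}\asymp R_m^{-d}$. Lemma 4.1 applies with $\lambda=n\eta^d\|f\|_\infty$, and $\lambda\varepsilon\asymp n/m^d\ge n^\alpha$.

Use (4.2) with $b=1$, $v=\lambda\varepsilon$ and $y=3\log n$. Except with probability $2n^{-3}$,

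$$\sup|S(K)|\le C(n/m^d)^{1/2}\{\varepsilon^{-1/2}\omega(\varepsilon)+(\log n)^{1/2}\},$$

with $\omega_+$ in place of $\omega$ in the nonnegative case. Multiply by $C_0m^d/n$ and insert Proposition 3.1 or 2.1. Since there are at most $n$ cubes, the Borel–Cantelli lemma completes the proof. ∎

COROLLARY 4.1. *Under the conditions of Theorem 4.1, suppose that the bias is $O(m^{-\gamma})$ uniformly on $U$, where $\gamma>0$. If $m^{2\gamma+d}\asymp n/(\log n)^{d-1/2}$, then a.s.*

$$\|\hat f-f\|_\infty=O\big(\{n^{-1}(\log n)^{d-1/2}\}^{\gamma/(2\gamma+d)}\big).$$

The corresponding power of $n^{-1}$ in Corollary 4.2 of Susarla and Walter is $\gamma/(2\gamma+2d)$.

REMARK 4.1. Condition (ii) cannot be omitted. Take disjoint cubes $U_m\subset U$ and a function $\phi\in C_0^\infty$ with $\operatorname{Var}\phi(X_1)>0$. Add $m^d1_{U_m}(x)\phi(t)$ to an ordinary smooth, compactly supported kernel of bandwidth $1/m$. Each $x$ is affected for at most one $m$, so this is still a delta sequence, and it satisfies (1.1) uniformly. By the law of the iterated logarithm,

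$$\limsup m^{-d}(n/\log\log n)^{1/2}\|\hat f-E\hat f\|_\infty>0\quad\text{a.s.}$$

## 5. Delta sequences attaining the rates

The term $(\log n)^{1/2}$ in Theorems 4.1 and 4.2 already occurs for ordinary kernels (Giné and Guillou (2002)). We now show that neither power of $\log R_m$ can be lowered.

THEOREM 5.1. *Let $(\log m)^2\le R_m\le m$ for large $m$. There is an admissible delta sequence with spread $R_m$, whose kernels $\delta_m(x,\cdot)$ belong to $C_0^\infty(R^d)$ and have integral one, with the following property. Whenever (4.1) holds and $f$ is bounded away from zero on some cube,*

$$\liminf_{n\to\infty}\frac{\|\hat f-E\hat f\|_\infty}{(m^d/n)^{1/2}(\log R_m)^{(2d-1)/4}}>0\quad\text{a.s.}$$

*There is also a nonnegative such sequence for which this holds with exponent $(d-1)/2$.*

We use two forms of Sudakov's inequality.

(a) Let $g$ be standard normal in a Euclidean space that carries a second norm $\|\cdot\|$. The Euclidean unit ball can be covered by $\exp\{C(E\|g\|/\beta)^2\}$ balls of $\|\cdot\|$-radius $\beta$ (Pajor and Tomczak-Jaegermann (1986)).

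(b) Suppose that $N$ vectors $v\in R^n$ have coordinates bounded by $b$ and mutual Euclidean distances at least $a$. Then for independent random signs $e_j$,

$$E\max_v\sum_je_jv_j\ge c\min\{a(\log N)^{1/2},\,a^2/b\}$$

(Talagrand (2014), Chapter 5).

LEMMA 5.1. *Let $M$ be large and put $\rho=2^{-M}M^{1/2}$. There is a set $\mathcal P$ of functions on $U$, with $\log|\mathcal P|\asymp2^MM^{d-1}$, such that for distinct $K,K'\in\mathcal P$,*

$$V(K)\le C,\qquad\|K\|_2\le C\rho,\qquad\|K\|_\infty\le CM^{1/2}\rho,\qquad\|K-K'\|_2\ge c\rho.$$

PROOF. Let $\Gamma$ consist of the indices of level $M$ with all $r_i\ge1$. They carry $D'\asymp2^MM^{d-1}$ Haar functions, each with $|Q_h|=2^{d-M}$. Let the $\zeta_h$ be independent and uniform on $\{-a,a\}$, where $a=\kappa M^{1-d/2}$. Define $Y$, $\mu$ and $G$ by (2.3). The constants below do not depend on the small number $\kappa$ until it is fixed at the end.

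Put $\sigma_r(x,y)=\sum_hh(x)h(y)$, the sum being over $h$ of index $r$. Then

$$EG(x)G(y)=\sum_{\Gamma'\subset\Gamma,\ |\Gamma'|\ge2}\ \prod_{r\in\Gamma'}a^2\sigma_r(x,y).$$

This covariance depends only on the digitwise sum of $x$ and $y$ modulo 2, so it is diagonal in the Walsh basis. The ranges of the $\Delta_s$ are spanned by disjoint sets of Walsh functions. Hence the fields $\Delta_sG$ are mutually uncorrelated.

At most $w(x,y)$ of the numbers $\sigma_r(x,y)\in\{0,\pm1\}$ are nonzero, and $a^2w\le C\kappa^2j$ by (3.1). For small $\kappa$, therefore,

$$|EG(x)G(y)|\le(a^2w)^2e^{a^2w}\le Ca^42^{j/4}1\{j>0\}\le Ca^42^{(\ell(x,y)-M)/4}.$$

If $x,y$ are independent and uniform on a box $Q_h$ of index $s$, then $\ell(x,y)$ is stochastically at most $|s|+\Lambda$. It follows that

$$E\|\Delta_sG\|_2^2\le Ca^42^{(|s|-M)/4}.\tag{5.1}$$

For $d\ge3$, (5.1) gives $E\|\Pi_MG\|_2^2\le Ca^4M^{d-1}\le C$. For $d=2$, we have $\Pi_MG=0$. Indeed, a product of two or more different $Y_r$ then lies in the range of $\Delta_s$, where $s$ is the coordinatewise maximum of their indices, and $|s|>M$. Define

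$$\phi=\mu-1-\Pi_MG=Y+(G-\Pi_MG),\qquad I\phi(t)=\int_{y\le t}\phi(y)\,dy,$$

$$\|\phi\|_*^2=\sum_{M\le|s|\le dM}2^{(M-|s|)/2}\|\Delta_s\phi\|_2^2 .$$

Since $\mu\ge0$ and $E\mu=1$, we have $E\|\phi\|_1\le C$. The function $Ih$ is supported on $Q_h$ and bounded by $|Q_h|$, so $I$ has norm at most $C2^{-|s|}$ on the range of $\Delta_s$. By (5.1) and the absence of correlation,

$$E\|IY\|_2^2\le C\kappa^2\rho^2,\qquad E\|I(\phi-Y)\|_2^2\le C\kappa^4\rho^2,\qquad E\|\phi\|_*^2\le CM.$$

By Markov's inequality, at least half of the $2^{D'}$ sign patterns satisfy

$$\|\phi\|_1\le C,\qquad\|I\phi\|_2\le C\rho,\qquad\|I(\phi-Y)\|_2\le C\kappa^2\rho,\qquad\|\phi\|_*\le CM^{1/2}.\tag{5.2}$$

Apply (a) on the span of the levels $M,\ldots,dM$, which contains every $\phi$. Use the Euclidean norm $\|\cdot\|_*$ and the second norm $\|I\cdot\|_\infty$. By Lemma 2.1, the Gaussian mean of the second norm is at most

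$$C\sum_{q\ge M}2^{(q-M)/4}2^{-q/2}q^{d/2}\le C2^{-M/2}M^{d/2}.$$

So the ball $\|\phi\|_*\le CM^{1/2}$ is covered by $2^{D'/4}$ balls of radius $C'M2^{-M}$ in the second norm, if $C'$ is large. One of them contains the functions $\phi$ of at least $2^{3D'/4-1}$ patterns satisfying (5.2). A Hamming ball of radius $D'/10$ has at most $2^{D'/2}$ points. We can therefore select at least $2^{D'/4-1}$ of these patterns with mutual Hamming distances at least $D'/10$. For any two of them, $\|Y-Y'\|_2\ge c\kappa M^{1/2}$.

To pass to $IY$, let $\theta_h$ be the tensor product of the functions equal to $-1,1,1,-1$ on the four quarters of each side of $Q_h$. The $\theta_h$ are orthogonal, and $|\langle Ih,\theta_h\rangle|=8^{-d}|Q_h|^2$.

Moreover $\langle Ih',\theta_h\rangle=0$ for $h'\ne h$. For equal indices the supports are disjoint. For unequal indices some side of $Q_{h'}$ is longer than the corresponding side of $Q_h$. In that coordinate $Ih'$ is affine on $Q_h$, and $\theta_h$ annihilates affine functions. Bessel's inequality now gives

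$$\|IY-IY'\|_2\ge c2^{-M}\|Y-Y'\|_2\ge c\kappa\rho.$$

Thus $\|I\phi-I\phi'\|_2\ge(c\kappa-C\kappa^2)\rho$. Fix $\kappa$ so small that this is positive, and fix one selected function $\phi_0$. The functions $I\phi-I\phi_0$, as $\phi$ runs over the selected patterns, have all the stated properties. ∎

PROOF OF THEOREM 5.1. Extend the members of $\mathcal P$ by zero off $U$. This multiplies their variation by at most $2^d$. After a slight mollification they belong to $C_0^\infty((-1,2)^d)$ and satisfy the bounds of Lemma 5.1 on $R^d$, with $V$ now the $L_1$ norm of the mixed derivative. Fix a nonnegative $\varphi\in C_0^\infty((-2,3)^d)$ that equals 1 on $(-1,2)^d$. Put

$$H_K=K/\sigma+c_K\varphi,$$

where $c_K$ is chosen so that $\int H_K=1$.

In the signed case take $\sigma=\rho$. In the nonnegative case take $\sigma=C_1M^{1/2}\rho$; the bound on $\|K\|_\infty$ ensures that $H_K\ge0$ if $C_1$ is large. In both cases $|c_K|\le C$, $\|H_K\|_1\le C$ and $V(H_K)\le C/\sigma$.

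For large $m$, let $\eta=R_m^{1/2}/m$ and choose $M$ so that $\sigma\asymp(m\eta)^{-d}$. Then $M\asymp\log R_m$. Divide each cube $z+\eta U$, $z\in\eta Z^d$, into $|\mathcal P|$ slabs labelled by $\mathcal P$. For $x$ in the slab labelled $K$, define

$$\delta_m(x,t)=\eta^{-d}H_K((t-z)/\eta).$$

These kernels have integral one, bounded $L_1$ norm, and support within $3\eta\to0$ of $x$ in each coordinate. So they form a delta sequence. It is admissible with spread $R_m$, since $\eta^{-d}/\sigma\asymp m^d$ and $3\eta\le R_m/m$.

For large $n$, choose $z$ so that $z+\eta(-2,3)^d$ lies in the cube on which $f$ is bounded below. Put

$$X_j'=(X_j-z)/\eta,\qquad\lambda=n\eta^d,\qquad T=\max_{K\in\mathcal P}|S(K)|.$$

Recall that $D\asymp2^MM^{d-1}$. By (4.1), $\lambda/D\ge n^c$. Also $2^M\ge cR_m^{d/2}$, so $\log n=o(2^M)$.

For $K\ne K'$, the sum $\sum_j(K-K')^2(X_j')$ has mean at least $c\lambda\rho^2$, and its terms lie in $[0,CM\rho^2]$. It falls below half its mean with probability at most $e^{-c\lambda/M}$. There are at most $e^{CD}$ pairs, so with probability tending to one this happens for none of them. Then (b) gives

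$$E\max_K\Big|\sum_je_jK(X_j')\Big|\ge c\min\{\rho(\lambda D)^{1/2},\ \rho\lambda M^{-1/2}\}=c\rho(\lambda D)^{1/2}.$$

Centering the summands changes the left side by at most $n^{1/2}\max_K|EK(X_1')|\le C\rho\lambda^{1/2}$. By desymmetrization, $ET\ge c\rho(\lambda D)^{1/2}$.

Apply (4.2) with $v=C\lambda\rho^2$, $b=CM^{1/2}\rho$ and $y=2\log n$. Almost surely, $T\ge c\rho(\lambda D)^{1/2}$ for all large $n$. Bernstein's inequality gives $S(\varphi)=O((\lambda\log n)^{1/2})$ a.s., which is negligible compared with $T/\sigma$. Therefore, a.s. for large $n$,

$$\|\hat f-E\hat f\|_\infty\ge\lambda^{-1}\max_K|S(H_K)|\ge c\,(\rho/\sigma)(D/\lambda)^{1/2}.$$

In the signed case $2^M\asymp(m\eta)^dM^{1/2}$, and the square of the right side is of order $(m^d/n)M^{d-1/2}$. In the nonnegative case $2^M\asymp(m\eta)^dM$, and it is of order $(m^d/n)M^{d-1}$. ∎

REMARK 5.1. Without the bound on $\|K\|_\infty$, Lemma 5.1 is essentially the sharp entropy lower bound for multivariate distribution functions. Through Blei, Gao and Li (2007), that bound corresponds to the small ball theorem for the Brownian sheet. The theorem is due to Talagrand (1994) for $d=2$ and to Bilyk, Neumayer and Ullrich (2026) in general; see also Wengiel (2026). We claim no novelty for this part, and have given a direct proof because the uniform bound is needed.

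Lower bounds for the distance from a Gaussian perturbation of the uniform distribution function to the set of all distribution functions appear in *The positivity barrier in empirical-to-Gaussian approximation* (2026). That problem is dual to bounding $\omega_+$ from below.

REMARK 5.2. In the range of Theorem 5.1, the classical order $(m^d\log n/n)^{1/2}$ holds for every admissible sequence with spread $R_m$ if and only if

$$\log R_m=O\big((\log n)^{2/(2d-1)}\big).$$

Kernels that violate the classical order must therefore be much wider than $1/m$. In particular, our examples are not of "positive type" in the sense of Definition 2.2 of Susarla and Walter. Their Theorem 4.4 does not assume that property.

A CONCLUDING REMARK. The process $y\mapsto W(\chi_y)$ is a reflected Brownian sheet. Consider random functions $u$ with $E\sup_y|W(\chi_y)-\langle u,\chi_y\rangle|\le\beta$, where $\beta$ is small. By Lemma 3.2, one of them satisfies

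$$E\|u\|_\infty\le C\beta^{-1}(\log1/\beta)^{d-1/2}.$$

Conversely, for any such $u$, Lemma 5.1 and the Gaussian Sudakov inequality give

$$c\rho D^{1/2}\le E\max_{K\in\mathcal P}W(K)\le C\rho E\|u\|_2+C\beta.$$

Choosing $\rho D^{1/2}$ to be a large multiple of $\beta$ yields $E\|u\|_2\ge c\beta^{-1}(\log1/\beta)^{d-1/2}$. Thus, for $d\ge2$, the smallest mixed derivative of a uniform approximant to the Brownian sheet has the same order in $L_\infty$ as in $L_2$.
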